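# The value of a jammer's randomness against an IID tester in quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimax discrimination games of Fang, Cao, Cheng, Gao and Hayashi, a jammer can lower the Stein exponent by correlating its inputs across channel uses. We ask how much this can be worth, and how much randomness it takes. We consider finite-dimensional channels with finite max-relative entropy, an IID tester, and a public, hypothesis-aware jammer that draws one of $L$ IID strategies once for the whole block. Let $\Gamma_L(x)$ be the worst-case shortfall of this jammer relative to an entangled jammer, over channels of all dimensions whose entangled-jammer exponent is at most $x$ nats. We prove that $\Gamma_L(x)=\ln\frac{e^3x}{4\pi^2L}+O(\sqrt{L/x})$ for $x\ge L$, that $\Gamma_L(x)$ vanishes polynomially as $L\to\infty$, and that $\Gamma_1(x)=\frac x2\ln\frac1x+O(x)$ as $x\to0$. The randomness needed for a given accuracy thus depends on neither the blocklength nor the dimensions. Consequences include strong converses for the IID-tester games, a dimension-free convergence rate for their regularized divergence, and the sharp asymptotics of the largest gap between the Umegaki and measured relative entropies.

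## 1 Introduction

### 1.1 Background and motivation

Quantum Stein's lemma identifies the relative entropy as the optimal type-II error exponent for distinguishing two states [HP91, ON00]. Fang, Fawzi and Fawzi extended it to channels whose input belongs to an adversary [FFF25]. Fang, Cao, Cheng, Gao and Hayashi then gave separate inputs to a tester and a jammer, and expressed the exponents of the resulting twelve games through five relative entropy rates [FCC+26].

Against an IID tester, a public IID jammer yields a single-letter rate, whereas an entangled jammer yields a regularized one. For classical channels and a hypothesis-aware jammer these agree [BHLP20]. For quantum systems, regularization is necessary [BBH21], and even a mixture of two IID alternatives can be harder to test against than either member [MSW22]. Beigi, Rubboli and Tomamichel found a single-copy criterion for when regularization is needed [BRT25].

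Less is known about the size of the effect. The separation certified in [FCC+26, Example 47] is about $0.011$ bits. The general estimates in [FFF26, FCC+26] lose a term of order $d^2\log n$, where $d$ is the output dimension. De Finetti reductions [CKR09] replace entangled inputs by mixtures of IID inputs, but these mixtures range over the whole state space. This leads to our question:

> *How much can a jammer gain by correlating its inputs, and how many random bits does it need to collect that gain?*

### 1.2 Game models

Let $\mathcal N,\mathcal M:AE\to B$ be finite-dimensional channels. We call the pair *admissible* if $D_{\max}^{\uparrow}(\mathcal N\|\mathcal M)<\infty$, that is, if $\kappa\mathcal M-\mathcal N$ is completely positive for some $\kappa$. A tester input $\rho_{AR}$ induces the channel $\mathcal N_\rho(\sigma)=\mathcal N(\rho\otimes\sigma)$ from $E$ to $BR$, and likewise $\mathcal M_\rho$.

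Let $\mathscr I_L(E^n)$ be the set of mixtures of at most $L$ tensor-power states. The jammer announces one such mixture for each hypothesis and keeps the drawn component private. The tester then chooses an IID input and an arbitrary joint test. The exponents are

$$
\mathsf{Stein}^{[L]}_{\varepsilon,n}:=\inf_{\sigma_n,\omega_n\in\mathscr I_L(E^n)}\ \sup_\rho\ D_{\mathrm H,\varepsilon}\big(\mathcal N_\rho^{\otimes n}(\sigma_n)\,\big\|\,\mathcal M_\rho^{\otimes n}(\omega_n)\big),
\qquad
S_L:=\lim_{\varepsilon\to0^+}\liminf_{n\to\infty}\tfrac1n\mathsf{Stein}^{[L]}_{\varepsilon,n}.
$$

Allowing arbitrary $\sigma_n,\omega_n$ defines $S_{\rm ent}$. Then $S_1\ge S_2\ge\dots\ge S_{\rm ent}$, and the two ends of this chain are games of [FCC+26]. For $x>0$, define

$$
\Gamma_L(x):=\sup\{S_L-S_{\rm ent}:\ (\mathcal N,\mathcal M)\text{ admissible},\ S_{\rm ent}\le x\}.
$$

The supremum runs over all dimensions.

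### 1.3 Main results

Our first result combines Theorems 1, 6 and 10.

> **Result 1 (Value of randomness).** For admissible pairs and an IID tester,
> $$\ln\frac{e^3(1+x)}{4\pi^2L}\le\Gamma_L(x)\le\ln\frac{e^3x}{4\pi^2L}+11\sqrt{\frac Lx}\qquad(x\ge L),$$
> $$\frac{x}{6L}\le\Gamma_L(x)\le9\sqrt{\frac{x+4+2\ln L}{L}}\qquad(x\le L).$$
> Moreover, $\Gamma_1(x)=\frac x2\ln\frac1x+O(x)$ as $x\to0$.

While $L\ll x$, each additional coin flip, tossed once for the entire block, removes asymptotically one bit *per channel use* from the worst-case gap. For $x\ge1$ and $\theta<1/6$, guaranteeing a gap of at most $\theta$ takes $\log_2x+\Theta(\log(1/\theta))$ random bits.

The proof of the upper bounds first extracts a curve of single-use states from an entangled jammer. For this we combine the amortization argument of [FFF25] with the analytic family used in recoverability theory [Wil15, JRS+18]. The main difficulty is to replace the curve by $L$ states, because the exponent gives no control on how fast the curve moves. We damp the Laplace transform of the family so that it extends to a wider strip, where it is dominated by local averages of the curve. Hirschman's inequality [Hir52], in the form used in [SBT17], turns this domination into a bound on every test.

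> **Result 2 (Consequences).** For admissible pairs and an IID tester, the four entangled-jammer games and the two secret IID-jammer games have the same exponent at every fixed error. The regularization defining it converges at a dimension-free rate $O(\ln n/n)$, with a constant depending only on the exponent. For states, the largest value of $D-D_{\rm M}$ subject to $D_{\rm M}\le x$ has the asymptotics stated above for $\Gamma_1(x)$, both as $x\to0$ and as $x\to\infty$.

Qualitative comparisons between IID mixtures and more general hypotheses go back to [CKR09, Lam25]. Bounds on $D-D_{\rm M}$ from pinching and spectral binning depend on the spectrum of the second state [HP91, TH13]. We are not aware of an earlier dimension-free bound on $L$, or of the sharp constants above.

### 1.4 Organization of the paper

Section 2 collects known results. Sections 3 and 4 prove the upper and lower bounds on $\Gamma_L$. Section 5 treats small exponents, Section 6 derives the consequences, and Section 7 concludes.

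## 2 Preliminaries

### 2.1 Notation and conventions

Logarithms are natural. We write $D$, $D_{\rm M}$ and $D_{\mathrm S,\alpha}$ for the Umegaki, measured and sandwiched Rényi divergences, and

$$D_{\mathrm H,\varepsilon}(\varrho\|\tau):=-\ln\min\{\operatorname{Tr}T\tau:\ 0\le T\le I,\ \operatorname{Tr}T\varrho\ge1-\varepsilon\}.$$

For a divergence $\mathbb D$, let $\mathbb D^{\downarrow\downarrow}(\mathcal E\|\mathcal F)=\inf_{\sigma,\omega}\mathbb D(\mathcal E(\sigma)\|\mathcal F(\omega))$ and $\mathbb D^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M)=\sup_\rho\mathbb D^{\downarrow\downarrow}(\mathcal N_\rho\|\mathcal M_\rho)$. Complex powers are taken on supports. Integrals without limits are over $\mathbb R$.

For a vector $\xi\in\mathcal H\otimes\mathcal K$, put $[\xi]:=\operatorname{Tr}_{\mathcal K}|\xi\rangle\langle\xi|$. For a positive weight $\mu$, the Cauchy–Schwarz inequality gives

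$$
\Big[\int a(s)\xi_s\,ds\Big]\le\Big(\int\frac{|a(s)|^2}{\mu(s)}ds\Big)\int\mu(s)[\xi_s]\,ds. \tag{1}
$$

We use the logistic probability density and its entropy,

$$
\beta(s):=\frac{\pi}{2\cosh^2\pi s},\qquad-\int\beta\ln\beta=2-\ln2\pi. \tag{2}
$$

### 2.2 Divergences and Stein exponents

For admissible pairs, [FCC+26, Theorems 29 and 32] give

$$
S_1=D^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M),\qquad
S_{\rm ent}=\lim_{n\to\infty}\frac1n\sup_\rho D^{\downarrow\downarrow}(\mathcal N_\rho^{\otimes n}\|\mathcal M_\rho^{\otimes n}). \tag{3}
$$

The proof of Theorem 29 there also shows that the limit is an infimum, and that

$$
S_{\rm ent}\ge D_{\rm M}^{\downarrow\downarrow}(\mathcal N_\rho\|\mathcal M_\rho)\quad\text{for every }\rho. \tag{4}
$$

For $\alpha\in(\frac12,1)$ and completely positive $\mathcal M'$, [FCC+26, Lemmas 7 and 24] give

$$
D_{\mathrm H,\varepsilon}\ge D_{\mathrm S,\alpha}-\frac{\alpha}{1-\alpha}\ln\frac1\varepsilon,\qquad
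\sup_{\alpha\in(1/2,1)}D_{\mathrm S,\alpha}^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M')=D^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M'). \tag{5}
$$

By [BFT17], $D_{\rm M}(\varrho\|\tau)=\sup_{X>0}\{\operatorname{Tr}\varrho\ln X+1-\operatorname{Tr}\tau X\}$. For positive definite states the supremum is attained. Stationarity and [SBT17, Lemma 3.4] give

$$
\tau=\int_0^\infty(X+r)^{-1}\varrho\,(X+r)^{-1}dr=\int\beta(s)\,X^{-\frac12-is}\varrho\,X^{-\frac12+is}\,ds. \tag{6}
$$

Hence $\operatorname{Tr}\varrho X^{-1}=1$ and $D_{\rm M}(\varrho\|\tau)=\operatorname{Tr}\varrho\ln X$.

### 2.3 Hirschman's inequality

Let $\phi$ be vector-valued, holomorphic near a closed vertical strip of width $W$, and of at most exponential growth. Let $z_0$ be the real point of the strip at distance $t$ from its left edge. Subharmonicity of $\ln\|\phi\|$ gives [Hir52]

$$
\ln\|\phi(z_0)\|^2\le\int P_-(s)\ln\|\phi(z_0-t+is)\|^2ds+\int P_+(s)\ln\|\phi(z_0-t+W+is)\|^2ds, \tag{7}
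$$

where

$$P_\pm(s)=\frac{\sin(\pi t/W)}{2W\big(\cosh(\pi s/W)\pm\cos(\pi t/W)\big)},\qquad\int P_+=\frac tW=1-\int P_-.$$

As $t\to0$ and $W\to\frac12$, the density $(W/t)P_+$ converges to $\beta$, with uniformly exponential tails.

## 3 Mixtures of $L$ IID strategies against entangled strategies

This section proves the upper bounds. They hold at every fixed error, and the jammer needs to randomize only under the alternative hypothesis.

**Theorem 1 (Upper bounds).** *Let $(\mathcal N,\mathcal M)$ be admissible with $S_{\rm ent}\le x$. For every $L\ge1$ and $\varepsilon\in(0,1)$,*

$$
\limsup_{n\to\infty}\frac1n\mathsf{Stein}^{[L]}_{\varepsilon,n}-S_{\rm ent}\le
\begin{cases}
\ln\dfrac{e^3x}{4\pi^2L}+11\sqrt{L/x},&x\ge L,\\[2mm]
9\sqrt{(x+4+2\ln L)/L},&x\le L.
\end{cases}
$$

We establish three ingredients and then prove the theorem in Section 3.4.

### 3.1 From an entangled jammer to a curve of states

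**Definition 2.** Let $\varrho$ be a state and $(\tau_s)_{s\in\mathbb R}$ a continuous family of states. An *analytic purification of cost $y$* for $(\varrho,(\tau_s))$ is a finite sum $\xi(z)=\sum_\lambda e^{-\lambda z}\xi_\lambda$, with $\lambda$ real, such that for all $s$

$$
[\xi(0)]=\varrho,\qquad\|\xi(is)\|\le1,\qquad[\xi(\tfrac12+is)]\le\tau_s,\qquad-\operatorname{Re}\langle\xi(0),\xi'(0)\rangle\le y.
$$

**Lemma 3.** *Let $(\mathcal N,\mathcal M)$ be admissible, let $\rho_1,\dots,\rho_M$ be tester inputs, and let $\eta>0$. There are a state $\sigma$ and a continuous family of states $\omega_s$ on $E$ such that, for every $j$, the pair $(\mathcal N_{\rho_j}(\sigma),(\mathcal M_{\rho_j}(\omega_s)))$ has an analytic purification of cost $S_{\rm ent}+\eta$.*

*Proof.* For a finite-dimensional system $C$ and states $\Theta_{CE},\Omega_{CE}$, put

$$y_j:=D\big(\mathcal N_{\rho_j}(\Theta_{CE})\,\big\|\,\mathcal M_{\rho_j}(\Omega_{CE})\big)-D(\Theta_C\|\Omega_C).$$

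Let $\mathcal Y$ be the set of vectors $(y_j)$ that arise with all these divergences finite. Its elements are nonnegative by data processing. It is convex, since two choices can be mixed with a classical flag in $C$.

***One pair for all inputs.*** Let $p$ be a strictly positive probability vector, and let the tester use $\sum_jp_j\rho_j\otimes|j\rangle\langle j|$ with the flag in the reference. By (3), for every $\eta'>0$ there are $n,\sigma_n,\omega_n$ whose outputs have relative entropy at most $n(S_{\rm ent}+\eta')$. Let $D_m$ be the relative entropy of the first $m$ outputs. Some $m$ satisfies $D_{m+1}-D_m\le S_{\rm ent}+\eta'$.

Take $C$ to be the first $m$ outputs and $E$ the next jammer input. Then $D_{m+1}-D_m=p\cdot y$. Hence $\inf_{\mathcal Y}p\cdot y\le S_{\rm ent}$, and nonnegativity extends this to every probability vector $p$. By the separating hyperplane theorem, some $y\in\mathcal Y$ has $\max_jy_j\le S_{\rm ent}+\eta$. Fix the corresponding $\Theta,\Omega$.

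***The curve.*** Define

$$\sigma:=\Theta_E,\qquad V_s:=\Theta_C^{\frac12+is}\Omega_C^{-\frac12-is},\qquad\omega_s:=\operatorname{Tr}_C\big[V_s\Omega_{CE}V_s^\dagger\big].$$

Each $\omega_s$ is a state because $\Theta_C\ll\Omega_C$. Fix $j$, and write $\widehat\Theta=\mathcal N_{\rho_j}(\Theta_{CE})$ and $\widehat\Omega=\mathcal M_{\rho_j}(\Omega_{CE})$. Regard

$$\xi(z):=\Theta_C^{z}\,\Omega_C^{-z}\,\widehat\Omega^{z}\,\widehat\Theta^{\frac12-z}$$

as a Hilbert–Schmidt vector, with $[\xi]=\operatorname{Tr}_C\xi\xi^\dagger$.

Since $\widehat\Theta\ll\widehat\Omega$, we have $\xi(0)=\widehat\Theta^{1/2}$, and so $[\xi(0)]=\mathcal N_{\rho_j}(\sigma)$. Imaginary powers are contractions. This gives both $\|\xi(is)\|\le1$ and

$$[\xi(\tfrac12+is)]\le\operatorname{Tr}_C[V_s\widehat\Omega V_s^\dagger]=\mathcal M_{\rho_j}(\omega_s).$$

Finally,

$$-\langle\xi(0),\xi'(0)\rangle=\operatorname{Tr}\widehat\Theta\,(\ln\widehat\Theta-\ln\widehat\Omega-\ln\Theta_C+\ln\Omega_C)=y_j.\qquad\square$$

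### 3.2 A converse bound for finitely many alternatives

For states $\varrho,\tau_1,\dots,\tau_L$, write

$$\mathsf R(\varrho\|\tau_1,\dots,\tau_L):=\sup_{\varepsilon\in(0,1)}\limsup_{n\to\infty}\frac1nD_{\mathrm H,\varepsilon}\Big(\varrho^{\otimes n}\,\Big\|\,\frac1L\sum_l\tau_l^{\otimes n}\Big).$$

**Lemma 4.** *Let $[\psi]=\varrho$. Let $w$ be meromorphic near a strip $-t_0\le\operatorname{Re}z\le\frac12$, with $t_0>0$. Suppose that its only pole is a simple pole at $0$ with residue $\psi$, and that it is bounded on the strip away from $0$. Assume further:*

1. *$\frac1{2\pi}\int\|w(-t+is)\|^2ds\le\frac1{2t}+N+o(1)$ as $t\to0^+$.*
2. *For each $s$ there is an $l$ with $[w(\frac12+is)]\le c(s)\tau_l$, where $c$ is measurable and $|\ln c(s)|=O(1+|s|)$.*

*Then*

$$\mathsf R(\varrho\|\tau_1,\dots,\tau_L)\le N+1+\int\beta\ln\frac{c}{2\pi\beta}.$$

*Proof.* Work on the strip $-t\le\operatorname{Re}z\le\frac12$, of width $W=\frac12+t$. Set $q(z)=\frac{2W}\pi\sin\frac{\pi z}{2W}$. Then $\phi=qw$ is holomorphic and $\phi(0)=\psi$. The identity $|\sin(a+ib)|^2=\frac12(\cosh2b-\cos2a)$ gives

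$$P_-(s)\,|q(-t+is)|^2=\frac{W\sin(\pi t/W)}{\pi^2}\le\frac t\pi. \tag{8}$$

Let $T$ be a test with type-I error at most $\varepsilon$ and type-II error $b$. Consider $\ln\|T^{1/2}\phi(z)^{\otimes n}\|^2$. It satisfies three bounds:

- At $0$, it is at least $\ln(1-\varepsilon)$.
- On the left edge, it is at most $n\ln\|\phi\|^2\le n(\|\phi\|^2-1)$.
- On the right edge, it is at most $\ln(Lb)+n\ln(|q|^2c)$.

Using (7), (8) and the first assumption,

$$\ln(1-\varepsilon)\le\frac tW\ln(Lb)+n\Big(2tN+\frac tW+o(t)+\int P_+\ln(|q|^2c)\Big),$$

where $o(t)$ does not depend on $n$ or $T$. Divide by $nt/W$ and let $n\to\infty$. This gives

$$\mathsf R\le2WN+1+o(1)+\frac Wt\int P_+\ln(|q|^2c).$$

As $t\to0$, we have $|q(\frac12+is)|^2\to1/(2\pi\beta(s))$. Dominated convergence completes the proof. $\square$

### 3.3 Replacing the curve by $L$ averages

**Lemma 5.** *Let $(\varrho,(\tau_s))$ have an analytic purification of cost $y$. For $0<\delta\le1$ and $\delta'>0$, put*

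$$\gamma:=1+2\delta,\qquad K(r):=\frac1{2\pi}\Big(\frac1{\delta+ir}+\frac1{\delta'-ir}\Big).$$

*Let $\mu_1,\dots,\mu_L$ be positive probability densities. Let $J$ be measurable, with $|\ln J(s)|=O(1+|s|)$ and*

$$J(s)\ge\min_l\int|K(\gamma s-s')|^2\frac{\beta(s')}{\mu_l(s')}\,ds'. \tag{9}$$

*Then the states $\bar\tau_l=\int\mu_l(s)\tau_s\,ds$ satisfy*

$$\mathsf R(\varrho\|\bar\tau_1,\dots,\bar\tau_L)\le\gamma y+4\delta\Big(2+\ln\frac1\delta\Big)+\int\beta\ln\frac J\beta.$$

*Proof.* Let $\xi(z)=\sum_\lambda e^{-\lambda z}\xi_\lambda$ be the purification and put $\psi=\xi(0)$.

***Laplace representation.*** Define

$$k(z):=\frac\pi{\sin\pi z},\qquad v(u):=\sum_\lambda\frac{\xi_\lambda}{1+e^{\lambda-u}}.$$

Euler's beta integral gives

$$k(z)\xi(z)=\begin{cases}\int e^{-uz}v(u)\,du,&0<\operatorname{Re}z<1,\\[1mm]\int e^{-uz}(v(u)-\psi)\,du,&-1<\operatorname{Re}z<0.\end{cases}$$

On the line $\operatorname{Re}z=\frac12$ we have $|k|^2=2\pi\beta$ and $\|\xi\|\le1$. Fourier inversion therefore yields

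$$e^{-u/2}v(u)=\frac1{2\pi}\int e^{ius}(k\xi)(\tfrac12+is)\,ds,\qquad\|v(u)\|\le\tfrac12e^{u/2}. \tag{10}$$

On the line $\operatorname{Re}z=-t$, Plancherel's theorem gives

$$\frac1{2\pi}\int|k(-t+is)|^2ds=\int\frac{e^{2tu}\,du}{(1+e^u)^2}=\frac{(1-2t)\pi}{\sin2\pi t}=\frac1{2t}-1+O(t).$$

Since also $|k(-t+is)|\le\pi/|\sinh\pi s|$, the measures $\frac t\pi|k(-t+is)|^2ds$ converge weakly to the unit mass at $0$. Uniformly in $s$,

$$\|\xi(-t+is)\|^2\le1-2t\operatorname{Re}\langle\xi(is),\xi'(is)\rangle+O(t^2),$$

and the inner product is bounded and continuous in $s$. A second use of Plancherel's theorem gives

$$\int e^{2tu}\|v(u)-\psi\|^2du\le\frac1{2t}+y-1+o(1). \tag{11}$$

***Damping.*** Put

$$a:=2\ln\frac1\delta,\qquad\chi(u):=\min\{1,e^{(\delta+\delta')(u+a)}\},\qquad w_0(z):=\frac\psi z+\int e^{-uz}\big(\chi(u)v(u)-1_{u>0}\,\psi\big)du.$$

The integral is holomorphic for $-1<\operatorname{Re}z<1+\delta$ and bounded on closed substrips. In this range, $w_0$ is the Laplace transform of $\chi v$ when $\operatorname{Re}z>0$, and of $\chi v-\psi$ when $\operatorname{Re}z<0$. By (10),

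$$\|\chi v-\psi\|^2-\|v-\psi\|^2\le2\|v\|\,1_{u<-a}\le e^{u/2}\,1_{u<-a}.$$

The last function has integral $2\delta$ and vanishes for $u>0$. Hence (11) implies

$$\frac1{2\pi}\int\|w_0(-t+is)\|^2ds\le\frac1{2t}+y-1+2\delta+o(1). \tag{12}$$

Let $m(u)=\min\{e^{-\delta u},e^{\delta'u}\}$. Then $\chi(u)e^{-\delta u}=e^{\delta a}m(u+a)$ and $K(r)=\frac1{2\pi}\int e^{-iur}m(u)\,du$. Substituting (10),

$$w_0(\tfrac12+\delta+is)=e^{\delta a}\int e^{ia(s-s')}K(s-s')\,(k\xi)(\tfrac12+is')\,ds'.$$

By (1), for every $l$,

$$[w_0(\tfrac12+\delta+is)]\le2\pi e^{2\delta a}\Big(\int|K(s-s')|^2\frac{\beta(s')}{\mu_l(s')}ds'\Big)\bar\tau_l. \tag{13}$$

***Rescaling.*** Set $w(z)=\gamma w_0(\gamma z)$. By (12) and (13), Lemma 4 applies with

$$N=\gamma(y-1+2\delta),\qquad c=2\pi\gamma^2e^{2\delta a}J.$$

The claim follows from $N+1=\gamma y+4\delta^2$ and $\ln(\gamma^2e^{2\delta a})\le4\delta+4\delta\ln(1/\delta)$. $\square$

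### 3.4 Proof of Theorem 1

***Uniformity over tester inputs.*** Fix $\delta,\delta',\mu_l,J$ as in Lemma 5, and fix $\eta>0$. By compactness, there are pure inputs $\rho_1,\dots,\rho_M$ such that every state $\rho_A$ satisfies $\rho_A\le(1+\eta)(\rho_j)_A$ for some $j$. Take $\sigma,\omega_s$ from Lemma 3, put $\bar\omega_l=\int\mu_l(s)\omega_s\,ds$, and let the jammer announce

$$\sigma^{\otimes n}\qquad\text{and}\qquad\frac1L\sum_l\bar\omega_l^{\otimes n}.$$

If $\rho_A\le(1+\eta)(\rho_j)_A$, an instrument on the reference converts $\rho_j$ into $\rho_{AR}$ with probability $1/(1+\eta)$. This instrument commutes with both channels.

Consequently, a test for $n$ uses with input $\rho$ gives a test for $\lceil(1+2\eta)n\rceil$ uses with input $\rho_j$. Apply the instrument to every reference, run the original test on the first $n$ successes, and reject if there are fewer. The type-II error does not increase. The type-I error increases by $o(1)$, uniformly in $\rho$.

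Apply Lemma 5 to each of the finitely many $\rho_j$, and then let $\eta\to0$. We obtain

$$\limsup_{n\to\infty}\frac1n\mathsf{Stein}^{[L]}_{\varepsilon,n}-S_{\rm ent}\le2\delta x+4\delta\Big(2+\ln\frac1\delta\Big)+\int\beta\ln\frac J\beta. \tag{14}$$

It remains to choose the parameters.

***The case $x\ge L$.*** Take $\delta=1/(2x)$, $\nu=\sqrt{L\delta}$ and $\delta'=\delta/\nu$. Plancherel's theorem for $m$ and $m'$ gives

$$\int|K|^2=\frac{1+\nu}{4\pi\delta},\qquad\int r^2|K(r)|^2dr=\delta\delta'\int|K|^2.$$

Let $G$ be the distribution function of $\beta$, let $I_l=[\frac{l-1}L,\frac lL]$, and choose

$$\mu_l(s)\ \propto\ \frac{\beta(s)}{1+(L/\nu)^2\operatorname{dist}(G(s),I_l)^2}.$$

The right side has integral at most $(1+\pi\nu)/L$. The function $G$ is $\frac\pi2$-Lipschitz. So whenever $G(\gamma s)\in I_l$,

$$\frac{\beta(s')}{\mu_l(s')}\le\frac{1+\pi\nu}L\Big(1+\frac{\pi^2L^2}{4\nu^2}(\gamma s-s')^2\Big).$$

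Since $L^2\delta\delta'/\nu^2=\nu$, condition (9) holds with the constant

$$J=\frac x{2\pi L}(1+\nu)(1+\pi\nu)\Big(1+\frac{\pi^2\nu}4\Big)\le\frac x{2\pi L}\,e^{5\sqrt{L/x}}.$$

Also $4\delta(2+\ln\frac1\delta)\le6/\sqrt x$ for $x\ge1$. By (2), the right side of (14) is at most

$$1+\ln\frac x{2\pi L}+2-\ln2\pi+11\sqrt{L/x},$$

which is the first bound.

***The case $x\le L$.*** Take $\delta'=\delta$. Then $K$ is the Cauchy density of width $\delta$, and $|(\ln K)'|\le1/\delta$.

Put $\ell=\lceil L/2\rceil$. Let $s_1,\dots,s_L$ list the points $\pm\frac1\pi\ln(\ell/j)$, $1\le j\le\ell$, with one repetition if needed. Choosing $j=\lceil\ell e^{-\pi|s|}\rceil$ shows that

$$d(s):=\min_l|s-s_l|\le\frac{e^{\pi|s|}}{\pi\ell}.$$

As $\beta(s)\le2\pi e^{-2\pi|s|}$, we get $\int\beta(s)d(s)\,ds\le8/(\pi L)$.

For $\mu_l(s)=K(\gamma s_l-s)$, condition (9) holds with $J(s)=e^{\gamma d(s)/\delta}(K*\beta)(\gamma s)$. Jensen's inequality gives

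$$\int\beta(s)\ln\frac{(K*\beta)(\gamma s)}{\beta(s)}\,ds\le\ln\frac1\gamma\le0.$$

Since $\gamma\le3$, the right side of (14) is at most

$$2\delta\Big(x+4+2\ln\frac1\delta\Big)+\frac8{L\delta}.$$

Let $\Lambda=x+4+2\ln L\in[4,5L]$ and $\delta=2/\sqrt{L\Lambda}$. Then $2\ln(1/\delta)\le2\ln L+1$, and the last expression is at most $9\sqrt{\Lambda/L}$. $\square$

## 4 Filter alternatives

The lower bounds already hold with a trivial tester input and a replacer as the null channel.

**Theorem 6 (Lower bounds).** *For all $x>0$ and $L\ge1$,*

$$\Gamma_L(x)\ge\ln\frac{e^3(1+x)}{4\pi^2L}.$$

*If $x\le L$, then also $\Gamma_L(x)\ge x/(6L)$.*

The first ingredient limits what $L$ strategies can gain over one.

**Lemma 7.** *Let $\mathcal M'$ be completely positive. Suppose that $\mathcal M_\rho(\omega)\le\mathcal M'_\rho(\bar\omega)$ for all $\rho$ and all states with $\omega\le L\bar\omega$. Then $S_L\ge D^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M')$. In particular, $S_L\ge S_1-\ln L$ for admissible pairs.*

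*Proof.* Let $\omega_n$ be a mixture of the states $\omega_l^{\otimes n}$, and put $\tau=\mathcal M'_\rho(\frac1L\sum_l\omega_l)$. Then $\mathcal M_\rho^{\otimes n}(\omega_n)\le\tau^{\otimes n}$. To the null mixture, apply Rotfel'd's inequality $\operatorname{Tr}(\sum_lY_l)^\alpha\le\sum_l\operatorname{Tr}Y_l^\alpha$, valid for $Y_l\ge0$ and $0<\alpha<1$. Together with (5), this gives

$$\mathsf{Stein}^{[L]}_{\varepsilon,n}\ge nD_{\mathrm S,\alpha}^{\uparrow,\downarrow\downarrow}(\mathcal N\|\mathcal M')-\frac{\ln L+\alpha\ln(1/\varepsilon)}{1-\alpha}.$$

Divide by $n$, let $n\to\infty$, and then let $\alpha\to1^-$. For the last claim take $\mathcal M'=L\mathcal M$. $\square$

The second ingredient is a family of examples. Fix $d\ge2$, $\Delta>0$, $\theta\ge0$ and $\eta\in(0,1)$. On $E=\mathbb C^d$, put

$$H=\Delta\sum_{j=0}^{d-1}j\,|j\rangle\langle j|,\qquad p_j\propto e^{-\theta\Delta j},\qquad|\psi\rangle=\sum_j\sqrt{p_j}\,|j\rangle,\qquad h=\langle\psi|H|\psi\rangle.$$

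With $B=\mathbb C^d\oplus\mathbb C$, define the channels on states by

$$\mathcal N(\omega)=|\psi\rangle\langle\psi|,\qquad\mathcal M(\omega)=\mathcal M_0\big((1-\eta)\omega+\eta I/d\big),$$

where $\mathcal M_0(\omega)=e^{-H/2}\omega e^{-H/2}\oplus\operatorname{Tr}[(I-e^{-H})\omega]$. The noise $\eta$ makes the pair admissible.

**Lemma 8.** *Let $T=2\pi/((1+\theta)\Delta)$ and $\beta_T(s)=\sum_{j\in\mathbb Z}\beta(s+jT)$. With $\mathsf H$ the Shannon entropy, this pair satisfies*

$$S_{\rm ent}\le h-\ln(1-\eta),\qquad S_1\ge h+\mathsf H(p)-\int\beta\ln(T\beta_T).$$

*Proof.* Let $\omega_n$ be maximally mixed on the symmetric subspace of $E^n$. This subspace has polynomial dimension, contains $\psi^{\otimes n}$, and is invariant under $(e^{-H})^{\otimes n}$. Therefore $\mathcal M^{\otimes n}(\omega_n)\ge(1-\eta)^n(e^{-H})^{\otimes n}\omega_n$, and

$$D\big(\psi^{\otimes n}\,\big\|\,\mathcal M^{\otimes n}(\omega_n)\big)\le n\big(h-\ln(1-\eta)\big)+O(\ln n). \tag{15}$$

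This proves the first bound.

For the second, it suffices to bound $-\langle\psi|\ln\tau|\psi\rangle$ for $\tau=e^{-H/2}\omega e^{-H/2}$, where $\omega>0$ is a state. Put

$$Z=\sum_j\frac{e^{j\Delta}}{p_j}|j\rangle\langle j|,\qquad\phi(z)=\tau^zZ^z\psi.$$

Then $\|\phi(is)\|=1$, and

$$r(s):=\|\phi(\tfrac12+is)\|^2=\sum_{j,j'}\omega_{jj'}\,e^{2\pi is(j'-j)/T}$$

is positive and $T$-periodic with mean one. Apply (7) on $0\le\operatorname{Re}z\le\frac12$ at $z_0=t$, divide by $2t$, and let $t\to0$. This yields

$$\langle\psi|\ln\tau+\ln Z|\psi\rangle\le\int\beta\ln r=\int_0^T\beta_T\ln r\le\int_0^T\beta_T\ln(T\beta_T).$$

The last step is Gibbs' inequality. Since $\langle\psi|\ln Z|\ps\rangle=h+\mathsf H(p)$, the bound follows. $\square$

*Proof of Theorem 6.* Take $\theta=1/x$. Then $h\le\Delta/(e^{\Delta/x}-1)<x$, so $h-\ln(1-\eta)\le x$ for small $\eta$. Let $\eta\to0$, then $d\to\infty$, and then $\Delta\to0$.

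In this limit, $\mathsf H(p)+\ln\Delta\to1+\ln x$. Also $\beta_T\to\beta$ pointwise with a uniform upper bound, so Fatou's lemma gives $\limsup\int\beta\ln\beta_T\le\ln2\pi-2$. The difference between the two bounds in Lemma 8 therefore has limit inferior at least

$$1+\ln x-\ln\frac{2\pi}{1+1/x}+2-\ln2\pi=\ln\frac{e^3(1+x)}{4\pi^2}.$$

Lemma 7 now gives the first claim.

For the second claim, run this construction with $6L$ in place of $x$. Since $\ln(6e^3/4\pi^2)>1$, we obtain a pair with

$$y:=h-\ln(1-\eta)\le6L,\qquad S_1-\ln L\ge y+1.$$

Put $q=x/(6L)$, and follow both channels by a flagged erasure of probability $1-q$. The marginals of $\omega_n$ are again maximally mixed on symmetric subspaces. Conditioning on the erasure pattern in (15) shows that the new entangled-jammer exponent is at most $qy\le x$.

Apply Lemma 7 to the new pair with $\mathcal M'=qL\mathcal M\oplus(1-q)\operatorname{Tr}$. Its $L$-strategy exponent is at least $q(y+1)$. The gap is thus at least $q$. $\square$

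**Remark 9 (Fixed jammer dimension).** Over admissible pairs with $\dim E=d$, the supremum of $S_1-S_{\rm ent}$ is exactly $\ln d$. For the upper bound, use $\omega_n\le d^n(I/d)^{\otimes n}$ and $D(\zeta_n\|\tau^{\otimes n})\ge\sum_iD(\zeta_i\|\tau)$ in (3), where the $\zeta_i$ are the marginals of $\zeta_n$. For the lower bound, take $\theta=0$, $\eta\to0$ and $\Delta\to\infty$ in Lemma 8, so that $T\beta_T\to1$ uniformly. A qubit jammer can therefore gain almost a full bit per use.

## 5 Small exponents

For weakly distinguishable channels, correlations can reduce the exponent by an unbounded factor. The next theorem determines how fast this factor can grow.

**Theorem 10.** *As $x\to0$, $\ \Gamma_1(x)=\frac x2\ln\frac1x+O(x)$.*

The upper bound follows from an inequality for states, proved with Kosaki's variational method [Kos86].

**Lemma 11.** *If $\varrho,\tau$ are states with $D_{\rm M}(\varrho\|\tau)\le x$, where $0<x\le1$, then $D(\varrho\|\tau)\le\frac x2\ln\frac1x+19x$.*

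*Proof.* Depolarizing both states does not increase $D_{\rm M}$, and $D$ is lower semicontinuous. We may thus assume $\varrho,\tau>0$. Take $X$ from (6), write $\langle g\rangle=\operatorname{Tr}\varrho\,g(X)$, and put

$$\varphi(X):=\ln X+X^{-1}-1=\int_0^\infty\frac{(X-1)^2\,dr}{(1+r)(X+r)^2}.$$

Then $\langle\varphi\rangle=\langle\ln X\rangle\le x$.

***Variational bound.*** For real $b\in L^2(0,\infty)$, let $g(X)=\int_0^\infty b(r)(X+r)^{-1}dr$, and write $\|g\|_*=\|b\|_2$. By (1) and (6), the matrix $v=g(X)\varrho^{1/2}$ satisfies $vv^\dagger\le\|g\|_*^2\,\tau$.

Let $\boldsymbol\Delta(Y)=\tau Y\varrho^{-1}$ on Hilbert–Schmidt space. Then $\langle v,\boldsymbol\Delta^{-1}v\rangle\le\|g\|_*^2$. Cauchy–Schwarz also gives

$$\langle\varrho^{1/2},(\boldsymbol\Delta+\lambda)^{-1}\varrho^{1/2}\rangle\le\langle v,\boldsymbol\Delta^{-1}v\rangle+\lambda^{-1}\|\varrho^{1/2}-v\|_2^2.$$

Insert this into the resolvent formula for $D(\varrho\|\tau)=-\langle\varrho^{1/2},(\ln\boldsymbol\Delta)\varrho^{1/2}\rangle$. For any measurable choice of $g_\lambda$,

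$$D(\varrho\|\tau)\le\int_0^\infty\Big(\|g_\lambda\|_*^2+\frac{\langle(1-g_\lambda)^2\rangle}\lambda-\frac1{1+\lambda}\Big)d\lambda. \tag{16}$$

***The range $\lambda\ge x$.*** The choice $b(r)=1/(1+r)$ gives $f(X)=\ln X/(X-1)$, with $\|f\|_*=1$. From $u/(e^u-1)\ge1-u/2$ we get $1-f\le\frac12\ln X$. By Cauchy–Schwarz,

$$(1-f)^2=\Big(\int_0^\infty\frac{(X-1)\,dr}{(1+r)^2(X+r)}\Big)^2\le\varphi\int_0^\infty\frac{dr}{(1+r)^3}=\frac\varphi2.$$

For $g_\lambda=f/(1+\lambda)$, the integrand in (16) equals

$$\frac{2\langle1-f\rangle+\lambda^{-1}\langle(1-f)^2\rangle}{(1+\lambda)^2}\le\frac{x+x/(2\lambda)}{(1+\lambda)^2}.$$

This range contributes at most $\frac x2\ln\frac1x+2x$.

***The range $\lambda<x$.*** Put

$$R=\sqrt{x/\lambda},\qquad f_R(X)=\frac1{\ln2}\int_R^{2R}\frac{dr}{X+r},\qquad g_\lambda=f_R+(1-f_R(1))f.$$

The integral shows that $0\le1-f_R(1)\le1/R$ and $|f_R(1)-f_R(X)|\le|X-1|/(X+R)$. Moreover, $1-g_\lambda=f_R(1)-f_R+(1-f_R(1))(1-f)$. Therefore

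$$\|g_\lambda\|_*^2\le\Big(\frac{\sqrt R}{\ln2}+1\Big)^2\le6R,\qquad(1-g_\lambda)^2\le\frac{2(X-1)^2}{(X+R)^2}+\frac\varphi{R^2}.$$

The first estimate contributes at most $12x$ to (16). The second, integrated against $|d\lambda|/\lambda=2\,dR/R$ over $R\ge1$, contributes at most $5\langle\varphi\rangle\le5x$. Adding the two ranges proves the lemma. $\square$

*Proof of Theorem 10.* ***Upper bound.*** Suppose $S_{\rm ent}\le x\le1$. By (4), every tester input admits a jammer pair whose outputs have $D_{\rm M}\le x$. Lemma 11 and (3) give $S_1\le\frac x2\ln\frac1x+19x$.

***Lower bound.*** We use phase averaging, as in [BBH21] and [FCC+26, Example 47]. Let $\phi_\vartheta$ be the pure qubit state with azimuth $\vartheta$ and Bloch height $\zeta\in(0,1)$, and let $\bar\phi$ be the average of these states.

Choose a polygon strictly inside this circle that contains every $(1-\eta)\phi_\vartheta+\eta\bar\phi$. Let $\mathcal M$ measure the jammer's input and prepare the corresponding vertex. Let $\mathcal N$ prepare $|+\rangle$. The vertices have full rank, so the pair is admissible.

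By mixing over $n+1$ equally spaced phases, the jammer obtains an output that dominates $(1-\eta)^n$ times the phase average of $\phi_\vartheta^{\otimes n}$. This average is diagonal in the Dicke basis, with binomial weights of parameter $(1-\zeta)/2$. Hence

$$S_{\rm ent}\le-\tfrac12\ln(1-\zeta^2)-\ln(1-\eta).$$

Every single-use output $\tau$ has Bloch height $\zeta$. The squared overlaps $t,1-t$ of $|+\rangle$ with its eigenvectors therefore satisfy $4t(1-t)\ge\zeta^2$. Gibbs' inequality gives $S_1\ge h_2(\zeta^2/4)$, where $h_2$ is the binary entropy. Letting $\eta\to0$,

$$\Gamma_1(x)\ge h_2\Big(\frac{1-e^{-2x}}4\Big)-x=\frac x2\ln\frac1x+O(x).\qquad\square$$

## 6 Consequences

### 6.1 Collapse and strong converse for IID testers

Two of the five rates in [FCC+26] coincide, and the vanishing-error results for IID testers hold at every fixed error.

**Corollary 12.** *Let $(\mathcal N,\mathcal M)$ be admissible and let the tester be IID. Consider any of the four games against an entangled jammer, or either game against a secret IID jammer. For every $\varepsilon\in(0,1)$, the normalized finite-block exponent converges to $S_{\rm ent}$. Moreover, $S_{\rm ent}=\lim_{L\to\infty}S_L$.*

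*Proof.* The secret entangled games have the smallest finite-block value among the six. Their normalized value converges to $S_{\rm ent}$ by [FCC+26, Theorem 41].

The public hypothesis-aware entangled game and the secret IID games have value at most $\mathsf{Stein}^{[L]}_{\varepsilon,n}$. For the secret games, this holds because a test that works for all IID inputs also works for their mixtures.

In the public hypothesis-unaware game, use the common input $(1-t)\sigma_n+t\omega_n$, with $0<t<1-\varepsilon$. By [FCC+26, Lemma 31], the value is at most $\mathsf{Stein}^{[L]}_{\varepsilon/(1-t),n}+\ln(1/t)$.

Apply Theorem 1 and let $L\to\infty$. $\square$

### 6.2 Convergence of the regularization

The dimension-dependent correction in [FFF26, FCC+26] can be replaced by one that depends only on the exponent.

**Corollary 13.** *For an admissible pair with $S_{\rm ent}\le x$, and every $n\ge1/x$,*

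$$0\le\frac1n\sup_\rho D^{\downarrow\downarrow}(\mathcal N_\rho^{\otimes n}\|\mathcal M_\rho^{\otimes n})-S_{\rm ent}\le\frac1n\Big(\ln\frac{e^3nx}{4\pi^2}+\frac{11}{\sqrt{nx}}\Big).$$

*Proof.* The first inequality holds because the limit in (3) is an infimum. For each $\rho$, the pair $(\mathcal N_\rho^{\otimes n},\mathcal M_\rho^{\otimes n})$ has no tester input, and its entangled-jammer exponent is at most $nS_{\rm ent}$. Apply Theorem 1 to this pair with $L=1$. $\square$

### 6.3 Umegaki and measured relative entropies

**Corollary 14.** *Let $\Gamma_{\rm M}(x)$ be the supremum of $D-D_{\rm M}$ over pairs of finite-dimensional states with $D_{\rm M}\le x$. For $x\ge1$,*

$$\ln\frac{e^3(1+x)}{4\pi^2}\le\Gamma_{\rm M}(x)\le\ln\frac{e^3x}{4\pi^2}+\frac{11}{\sqrt x}.$$

*As $x\to0$, $\ \Gamma_{\rm M}(x)=\frac x2\ln\frac1x+O(x)$.*

*Proof.* For each tester input, choose outputs that minimize $D_{\rm M}$. Then (3) and (4) give $\Gamma_1\le\Gamma_{\rm M}$, which proves both lower bounds. Lemma 11 is the upper bound for small $x$.

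For $x\ge1$, reduce to positive definite states as in Lemma 11. Take $X$ from (6) and a purification $\psi$ of $\varrho$. Then $\xi(z)=X^{-z}\psi$ is an analytic purification of cost $D_{\rm M}(\varrho\|\tau)$ for the states $\tau_s=[\xi(\frac12+is)]$.

When $L=1$, the first parameter choice in Section 3.4 has $\mu_1=\beta$. Thus $\bar\tau_1=\tau$ by (6). Lemma 5 gives the claimed bound, because $\mathsf R(\varrho\|\tau)=D(\varrho\|\tau)$ by quantum Stein's lemma. $\square$

## 7 Conclusion

For admissible channels and an IID tester, we have determined the worst-case value of a jammer's randomness, including its additive constant, when the exponent is large compared with the number of mixed strategies. We have also determined the worst-case value of correlations for small exponents. A number of coin flips logarithmic in the exponent and in the inverse accuracy replaces an entangled jammer, in every dimension.

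Two questions remain. For $L\gg x$, our bounds decay as $L^{-1}$ and, up to a logarithm, $L^{-1/2}$, and we have not determined the correct power. We also make no claim about entangled testers, for which the existence of a dimension-free bound on the jammer's randomness is left open.
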